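# Statistical Inference after Imputation without Independent Response: a Donsker Threshold and a log log n Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for nonparametric imputation assumes that units respond independently. Rubin's missing at random condition also lets response depend on the values already observed for other units. We study estimation of a mean under such mechanisms when the data file records only in which of $B$ periods each unit was approached. The covariate has dimension $d$, the regression function has smoothness $\ell>d/2$, and the unknown response probabilities have smoothness $r>0$.

For $B=1$ and $r\neq d/2$, the minimax rate is $n^{-1/2}+n^{-(\ell+r)/(2\ell+d)}$, and kernel ridge regression imputation attains it. Thus no finite smoothness of the regression function permits $\sqrt n$-consistency when $r<d/2$. In that case the minimax rate for each fixed $B$ is $n^{-1/2+(1-2r/d)^Bd/(4\ell+2d)}$, up to a factor $\sqrt{\log n}$. The number of periods needed for $\sqrt n$-consistency has a sharp threshold at $\log\log n/\log\{d/(d-2r)\}$.

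## 1 Introduction

Imputation is the usual treatment of item nonresponse, and nonparametric imputation is attractive because it can estimate a mean at the parametric rate. Cheng (1994) proved this for kernel smoothing. Wang and Kim (2021) proposed kernel ridge regression (KRR) imputation with a linearization variance estimator. They assume a Sobolev regression function, response probabilities bounded away from zero, and data missing at random (MAR) in the sense of Rubin (1976). Efficiency of imputation estimators is also studied by Hirshberg et al. (2019) and Han and Ding (2026). In this theory, a smooth regression function compensates for a rough propensity score: the threshold for $\sqrt n$-estimation is that the two smoothness indices sum to $d/2$ (Robins et al., 2009; Mukherjee et al., 2017).

These analyses treat the response indicators as independent given the covariates. Rubin's condition is weaker, since it concerns the response pattern of the whole sample (Seaman et al., 2013). For example, it holds when field effort is redirected in the light of early returns, as in responsive survey designs (Groves and Heeringa, 2006). The analyst of such a survey seldom knows the rule that was followed, and may know the time of each interview only coarsely. This appears harmless. The order of collection does not enter the likelihood of the outcome model, and it can be discarded by sufficiency when the design is known (Basu, 1969).

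Work on adaptively collected data assumes that the order is observed. Hadad et al. (2021) also use the assignment probabilities, while Deshpande et al. (2018) avoid them by constructing predictable weights. Khamaru et al. (2021) and Lin et al. (2023) quantify the cost of adaptivity in linear models with no positivity condition. Lai and Wei (1982) and Shen et al. (2026) show that ordinary estimators remain valid if the design stabilizes, the latter under an additional product-rate condition. These results do not determine what can be learned from a file in which the order has been lost.

In this paper we answer that question in the Sobolev model of Wang and Kim (2021), with Hölder response probabilities. There are three findings.

1. Without time information, the threshold for $\sqrt n$-estimation is the Donsker threshold $r=d/2$ for the propensity score alone. Below it, every estimator fails, even for mechanisms that converge uniformly to missing completely at random. KRR imputation, tuned for prediction, is minimax rate-optimal on both sides of the threshold.
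2. Each additional recorded period multiplies the loss in the exponent by exactly $1-2r/d$.
3. The parametric rate returns at a sharp threshold of order $\log\log n$ periods.

Section 2 gives the setup and the estimators, and Section 3 states the theory. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2 Proposed Method

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in[0,1]^d$. We wish to estimate $\theta=E(Y)$. Write $m(x)=E(Y\mid X=x)$. The record of unit $i$ is $O_i=(X_i,\delta_i,\delta_iY_i)$, where $\delta_i$ is the response indicator.

Units are approached in the order $1,\dots,n$. Let $U$ be a random seed and let $U_1,\dots,U_n$ be uniform variables, independent of one another and of the sample. With $\mathcal F_i=\sigma(U,O_1,\dots,O_i)$, response is generated by

$$\delta_i=\mathbb I\{U_i\le\pi_i(X_i)\},\qquad \pi_i(\cdot)\ \text{is }\mathcal F_{i-1}\text{-measurable}.\tag{1}$$

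The rule producing the $\pi_i$ is unknown and may depend on $n$. *Independent response* is the case in which every $\pi_i$ equals the same nonrandom function.

The sample is divided into $B$ consecutive periods whose sizes differ by at most one. The analyst receives the records of each period in uniformly random order, so $B=1$ is an ordinary data file. The released file is MAR in Rubin's sense. Indeed, given the complete data, the probability of a response pattern is an average, over orders and seeds, of $\prod_i\pi_i(X_i)^{\delta_i}\{1-\pi_i(X_i)\}^{1-\delta_i}$. This involves no missing value.

Let $\mathcal H$ be the Sobolev space $W_2^\ell([0,1]^d)$, with any Hilbert norm equivalent to the usual one. The KRR imputation estimator is

$$\hat\theta_I=\frac1n\sum_{i=1}^n\{\delta_iY_i+(1-\delta_i)\hat m(X_i)\},\qquad \hat m=\arg\min_{g\in\mathcal H}\Big[\sum_{i=1}^n\delta_i\{Y_i-g(X_i)\}^2+\lambda\|g\|_{\mathcal H}^2\Big].\tag{2}$$

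We always take $\lambda\asymp n^{d/(2\ell+d)}$, the order that is optimal for prediction.

To use period labels we need some notation. A *scale* is a number $2^{-k}$ with $k\geq0$ an integer. For a scale $t$, let $V_t$ be the space of piecewise polynomials, of degree at most $\ell$ in each coordinate, on the dyadic cubes of side $t$. Let $h$ be the smallest scale that is at least $n^{-1/(2\ell+d)}$, and put $K=h^{-d}$. Then $\lambda/n\asymp K/n\asymp h^{2\ell}$.

Choose successive blocks $I_1,\dots,I_J$, each a union of consecutive periods, and write $\mathbb P_j$ for the average over $I_j$. Fix $\tau\in(0,1)$. Let $h_j$ be the largest scale not exceeding $h^{\tau^{J-j}}$, and put $K_j=h_j^{-d}$. In block $j$, compute the calibration weight (Deville and Särndal, 1992)

$$\hat\omega_j\in V_{h_j},\qquad \mathbb P_j\{(\delta\hat\omega_j-1)g\}=0\quad\text{for all }g\in V_{h_j}.\tag{3}$$

Set $\hat\omega_j=1$ if this system is singular. Starting from $\hat m_{J+1}=\hat m$, work backward in time:

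$$\hat\eta_i=\hat m_{j+1}(X_i)+\delta_i\hat\omega_j(X_i)\{Y_i-\hat m_{j+1}(X_i)\},\qquad i\in I_j,\tag{4}$$

$$\hat m_j=\arg\min_{g\in\mathcal H}\Big[\mathbb P_j(\hat\eta-g)^2+\frac{K_{j-1}}n\|g\|_{\mathcal H}^2\Big],\qquad j\ge2.\tag{5}$$

The *backward imputation estimator* is $\hat\theta_{BI}=\mathbb P_1\hat\eta$.

The first block uses coarse weights, which leave the mechanism little room to correlate them with the errors. Each later block corrects a smaller remaining imbalance and can therefore use finer weights. The recursion resembles sequential doubly robust regression (Luedtke et al., 2017). Running backward to obtain predictable weights appears in Deshpande et al. (2018), and doubly exponential grids appear in batched bandits (Perchet et al., 2016).

When there is a single block containing all units, (4) gives

$$\hat V=\frac1{n(n-1)}\sum_{i=1}^n(\hat\eta_i-\bar\eta)^2,\qquad \bar\eta=\frac1n\sum_{i=1}^n\hat\eta_i .$$

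This is the variance estimator of Wang and Kim (2021), with calibration weights in place of their entropy weights.

## 3 Main Theory

Fix $L\ge4$ and $r>0$. We make the following assumptions.

**[A1]** $X$ has a density $f$ with $1/L\le f\le L$, and $|Y|\le L$.

**[A2]** $\|m\|_{\mathcal H}\le L$.

**[A3]** Response follows (1), and every $\pi_i$ lies in $\Pi=\{\pi:1/L\le\pi\le1,\ \|\pi\|_{C^r}\le L\}$.

**[A4]** The order $\ell$ is an integer greater than $d/2$.

Here $C^r$ is the Hölder space; for integer $r$, the derivatives of order $r-1$ are Lipschitz. The density $f$ is unknown and need not be smooth. Assumption [A3] restricts how $\pi_i$ depends on the covariate, but not how it depends on the past. Under [A4] and independent response, $\sqrt n$-estimation needs no smoothness of the propensity score (Hirshberg et al., 2019).

Define

$$R_n(B)=\inf_{\hat\theta}\sup E|\hat\theta-\theta|,$$

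where $\hat\theta$ ranges over functions of the file with $B$ periods, and the supremum is over all laws and mechanisms satisfying [A1]–[A3]. In statements about risk, our estimators are truncated to $[-L,L]$. For $r<d/2$, put

$$\beta=1-\frac{2r}d,\qquad \epsilon_n(B)=n^{-\frac12+\frac{d}{2(2\ell+d)}\beta^B}.$$

In particular, $\epsilon_n(1)=n^{-(\ell+r)/(2\ell+d)}$.

**Theorem 1.** *Suppose [A1]–[A4] hold and $B=1$.*

*(a) If $r\ne d/2$, then*

$$R_n(1)\asymp n^{-1/2}+n^{-(\ell+r)/(2\ell+d)},$$

*and $\hat\theta_I$ attains this rate. If $r=d/2$, its maximum risk is $O(n^{-1/2}\log n)$.*

*(b) Let $r>d/2$ and fix the law of $(X,Y)$. If $\|n^{-1}\sum_i\pi_i-\pi_0\|_\infty\to0$ in probability for a nonrandom $\pi_0\in\Pi$, then*

$$\sqrt n(\hat\theta_I-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2),\qquad n\hat V\xrightarrow{p}\sigma^2,$$

*where $\sigma^2=\operatorname{Var}\{m(X)\}+E\{\operatorname{Var}(Y\mid X)/\pi_0(X)\}$.*

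*(c) Let $r<d/2$. There are two sequences of priors on the model. The first is supported on independent response, and the second on mechanisms with $\max_i\|\pi_i-1/2\|_\infty=O(h^r)$. The total variation distance between the induced laws of the file tends to zero. The prior means of $\theta$ differ by at least $c\,\epsilon_n(1)$, while its prior standard deviations are $O(n^{-1/2})$.*

The estimator in (a) needs no knowledge of $r$ and no undersmoothing. Part (b) justifies the linearization interval above the threshold.

Part (c) shows that no interval of comparable length works below it. Suppose an interval has asymptotic coverage $1-\alpha$ and length $o_p\{\epsilon_n(1)\}$, uniformly under independent response. Then its coverage is at most $\alpha+o(1)$ under some sequence of MAR mechanisms. No diagnostic computed from the file can distinguish the two priors.

Under independent response, cross-fitting replaces Donsker conditions by a condition on the product of two estimation rates (Chernozhukov et al., 2018). That condition is $\ell r>d^2/4$, which holds for any $r>0$ once $\ell$ is large. By Theorem 1, no such replacement is possible under Rubin's condition alone.

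The next two theorems measure the value of time information.

**Theorem 2.** *Suppose [A1]–[A4] hold and $r<d/2$. For each fixed $B$ there are constants $c_B,C_B>0$ such that, for large $n$,*

$$c_B\,\frac{\epsilon_n(B)}{\sqrt{\log n}}\le R_n(B)\le C_B\,\epsilon_n(B).$$

*The upper bound is attained by $\hat\theta_{BI}$ with the periods as blocks and $\tau=\beta$.*

For example, with $d=4$, $\ell=3$ and $r=1$, one, two and three periods give the exponents $0.4$, $0.45$ and $0.475$.

**Theorem 3.** *Suppose [A1]–[A4] hold and $r<d/2$. Let $B_n^*=\log\log n/\log(1/\beta)$ and fix $\zeta\in(0,1)$.*

*(a) If $(1+\zeta)B_n^*\le B\le n$, then $R_n(B)\asymp n^{-1/2}$. The rate is attained by $\hat\theta_{BI}$ with suitable blocks and $\tau$.*

*(b) If $B\le(1-\zeta)B_n^*$, then $\sqrt n\,R_n(B)\ge\exp\{c(\log n)^\zeta\}$ for large $n$.*

All the lower bounds hold even if $X$ is known to be uniform and $Y$ is binary.

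## 4 Discussion

Independent response and Rubin's MAR give the same likelihood for the outcome model, but they can give different minimax rates for a mean. When the response probabilities have more than $d/2$ derivatives, KRR imputation keeps the parametric rate. Otherwise the loss cannot be repaired from the unordered file. The data producer can repair it by releasing a very coarse time stamp, without disclosing the fieldwork rule.

Two logarithmic gaps remain: a factor $\log n$ at $r=d/2$ in Theorem 1, and a factor $\sqrt{\log n}$ for $B\ge2$ in Theorem 2. We have not derived a limit distribution for $\hat\theta_{BI}$, and the upper bounds do not cover $\ell\le d/2$.

## Appendix

Throughout, $n$ is large. The constants $c,C>0$ do not depend on $n$, $B$, $J$, or the member of the model. We may assume $r<\ell$, since lowering $r$ enlarges the model up to a change in $L$. Put $\varepsilon_i=Y_i-m(X_i)$. The letters $s,t$ denote scales, except in C.2.

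### A. Preliminary Lemmas

Let $Q_t$ be the $L^2(dx)$ projection onto $V_t$. Let $\{\psi_a\}$ be an orthonormal basis of $V_t$ obtained by rescaling a fixed polynomial basis to each cube. Then $\sum_a\psi_a^2\le Ct^{-d}$.

We use standard polynomial and spline approximation bounds (Brenner and Scott, 2008; Schumaker, 2007). For $g\in\mathcal H$ and $u\in C^r$,

$$\sum_Dt^d\sup_D|g-Q_tg|^2\le Ct^{2\ell}\|g\|_{\mathcal H}^2,\qquad \|u-Q_tu\|_\infty\le Ct^r\|u\|_{C^r},\tag{A.1}$$

where $D$ runs over the cubes of side $t$. Moreover, there is a tensor-product spline $v\in V_t\cap\mathcal H$ with

$$\|u-v\|_\infty\le Ct^r\|u\|_{C^r},\qquad\|v\|_{\mathcal H}\le Ct^{r-\ell}\|u\|_{C^r}.\tag{A.2}$$

Write $\|g\|_{(t)}^2=\|g\|_2^2+t^{2\ell}\|g\|_{\mathcal H}^2$. For a finite signed measure $\nu$, define

$$|\nu|_t^2=\sum_a\nu(\psi_a)^2,\qquad\|\nu\|_{-t}=\sup\{\nu(g):\|g\|_{(t)}\le1\}.$$

By (A.1), the expansion $g=Q_tg+\sum_{s<t}(Q_s-Q_{2s})g$ converges uniformly, and its term at scale $s$ has $L^2$ norm at most $Cs^\ell\|g\|_{\mathcal H}$. Hence

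$$\|\nu\|_{-t}\le C\sum_{s\le t}(s/t)^\ell|\nu|_s.\tag{A.3}$$

In the next two lemmas, $I$ is a block of $N$ consecutive units, with $n/N$ bounded by a fixed power of $\log n$. Write $\mathbb P_I$ for its average and $\bar\pi=N^{-1}\sum_{i\in I}\pi_i$, which lies in $\Pi$. Let $\hat\omega$ solve (3) in this block at a scale $h'\ge h$.

**Lemma 1.** *There is an event $E_I$ of probability at least $1-n^{-2}$ on which $\|\hat\omega-1/\bar\pi\|_\infty\le Ch'^r$ and, for all $t\ge n^{-1/(2\ell)}$ and $g\in\mathcal H$,*

$$c\|g\|_{(t)}^2\le\mathbb P_I(\delta g^2)+t^{2\ell}\|g\|_{\mathcal H}^2,\qquad\mathbb P_Ig^2\le C\|g\|_{(t)}^2.\tag{A.4}$$

*Proof.* For basis functions on the same cube, $\mathbb P_I(\delta\psi_a\psi_{a'})-\int\bar\pi f\psi_a\psi_{a'}$ is an average of martingale differences. Their sizes and conditional variances are at most $Ct^{-d}$. By Freedman's (1975) inequality, the average exceeds $x\le1$ in absolute value with probability at most $2\exp(-cNt^dx^2)$. The same holds with $\delta$ and $\bar\pi$ omitted.

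A union bound makes all these differences at most

$$e_t=C\{\log n/(Nt^d)\}^{1/2},$$

which is $o(1)$ by [A4]. Thus $\mathbb P_I(\delta g^2)\asymp\mathbb P_Ig^2\asymp\|g\|_2^2$ on $V_t$, and every cube contains at most $CNt^d$ units. By (A.1), $\mathbb P_I(g-Q_tg)^2\le Ct^{2\ell}\|g\|_{\mathcal H}^2$, and (A.4) follows.

Now take $t=h'$ and $u=Q_t(1/\bar\pi)$. By (3),

$$\mathbb P_I\{\delta(\hat\omega-u)\psi_a\}=\mathbb P_I\{(1-\delta u)\psi_a\}=\int(1-\bar\pi u)f\psi_a+O(e_tt^{d/2})=O\{(t^r+e_t)t^{d/2}\}.$$

Inverting the Gram matrix on each cube gives $\|\hat\omega-u\|_\infty\le C(t^r+e_t)$. Finally, $e_t\le e_h\le h^r\le t^r$ because $r<\ell$. ∎

Let $\mathcal G$ be generated by $U$, the records preceding $I$, and the *unordered* covariates in $I$. Write $[Z]=E(Z^2\mid\mathcal G)^{1/2}$.

**Lemma 2.** *Let $\rho$ be a $\mathcal G$-measurable function, and define*

$$S^2=\mathbb P_I\rho^2,\qquad\mu(g)=\mathbb P_I(\rho\delta\varepsilon g),\qquad\nu(g)=\mathbb P_I\{\rho(1-\delta\hat\omega)g\}.$$

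*For every $s$, and for $n^{-1/(2\ell)}\le t\le h'$,*

$$[\,|\mu|_s]\le CS(Ns^d)^{-1/2},\tag{A.5}$$

$$[\mathbb I_{E_I}\mu(\hat\omega)]\le CSN^{-1/2}\sum_{s\ge h'}s^{r-d/2},\tag{A.6}$$

$$[\mathbb I_{E_I}\|\nu\|_{-t}]\le CS\{h'^r+(Nt^d)^{-1/2}\}.\tag{A.7}$$

*Proof.* Given $\mathcal G$ and all the ordered covariates, the variables $\delta_i\varepsilon_i$ are bounded martingale differences. Hence $[\mu(\psi)]^2\le C\mathbb P_I(\rho^2\psi^2)/N$ for each fixed $\psi$. Summing over a basis proves (A.5).

With the convention $Q_2=0$, we have $\hat\omega=\sum_{s\ge h'}(Q_s-Q_{2s})\hat\omega$. On $E_I$, the term at scale $s$ has $L^2$ norm at most $Cs^r$, by Lemma 1 and (A.1). Thus $|\mu(\hat\omega)|\le C\sum_{s\ge h'}s^r|\mu|_s$, which proves (A.6).

For (A.7), put

$$Z_i=\{\delta_i-\pi_i(X_i)\}+Q_{h'}(\pi_i-\bar\pi)(X_i),\qquad\kappa(g)=\mathbb P_I(\rho Zg).$$

On $E_I$ we have $1-\delta_i\hat\omega(X_i)=-\hat\omega(X_i)Z_i+O(h'^r)$. By Cauchy–Schwarz and (A.4), the last term contributes at most $CSh'^r$ to $\|\nu\|_{-t}$.

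For the other term, we claim that every fixed $\psi$ supported in a dyadic cube of side $h'$ satisfies

$$[\kappa(\psi)]^2\le C\mathbb P_I(\rho^2\psi^2)/N.\tag{A.8}$$

The part $\delta_i-\pi_i(X_i)$ is handled as in (A.5). For the remaining part, expand $Q_{h'}\pi_i$ on the cube in a fixed number of bounded polynomials. This gives a fixed number of terms of the form

$$\frac1N\sum_{i\in I}(a_i-\bar a)G(X_i)=\frac1N\sum_{i\in I}a_i\{G(X_i)-\mathbb P_IG\}.$$

Here $a_i$ is bounded and $\mathcal F_{i-1}$-measurable, $G$ is $\mathcal G$-measurable, and $|G|\le C|\rho\psi|$.

Let $\bar G_i$ be the average of $G$ over unit $i$ and the later units of $I$. Given $\mathcal G\vee\mathcal F_{i-1}$, the covariates of these units are in uniformly random order. So $a_i\{G(X_i)-\bar G_i\}$ are martingale differences, each with second moment at most $C\mathbb P_IG^2$ given $\mathcal G$. If $k$ units remain, sampling without replacement gives $[\bar G_i-\mathbb P_IG]^2\le\mathbb P_IG^2/k$. Since $\sum_{k\le N}k^{-1/2}\le2\sqrt N$, (A.8) follows.

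Define $|\kappa|_s'$ like $|\kappa|_s$, but with polynomials of coordinate degree $2\ell$. For $s\le h'$, (A.8) gives $[\,|\kappa|_s']\le CS(Ns^d)^{-1/2}$. On $E_I$, multiplication by $\hat\omega$ maps $V_s$ boundedly into this larger space, so $|\hat\omega\kappa|_s\le C|\kappa|'_s$. Now apply (A.3) to the measure $\hat\omega\kappa$. The series converges because $\ell>d/2$. ∎

### B. Proofs of the Upper Bounds

**B.1 Theorem 1(a), upper bound.** Apply the lemmas to the whole sample, with $\rho=1$ and $h'=h$. Write $\mathbb P_n$ and $E_0$ for its average and its event, and put $e=\hat m-m$. The normal equations are

$$\mathbb P_n\{\delta(\varepsilon-e)g\}=(\lambda/n)\langle\hat m,g\rangle_{\mathcal H},\qquad g\in\mathcal H.\tag{B.1}$$

Taking $g=e$ and using (A.4) gives $\|e\|_{(h)}\le C(\|\mu\|_{-h}+h^\ell)$ on $E_0$. By (A.3) and (A.5),

$$E(\mathbb I_{E_0}\|e\|_{(h)}^2)\le Ch^{2\ell}.\tag{B.2}$$

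Let $v$ be the spline in (A.2) for $u=1/\bar\pi-1$ at scale $h$. Put $w=\hat\omega-1-v\in V_h$, so that $\|w\|_\infty\le Ch^r$ on $E_0$. We have

$$\bar\eta=\mathbb P_nm+\mu(\hat\omega)+\nu(e),\qquad\bar\eta-\hat\theta_I=\mathbb P_n\{\delta(v+w)(\varepsilon-e)\}.$$

Therefore (B.1) gives

$$\hat\theta_I=\mathbb P_nm+\mu(\hat\omega)+\Big\{\nu(e)-\frac\lambda n\langle\hat m,v\rangle_{\mathcal H}-\mu(w)+\mathbb P_n(\delta we)\Big\}.\tag{B.3}$$

On $E_0$, the four terms in braces are bounded by constant multiples of

$$\|\nu\|_{-h}\|e\|_{(h)},\qquad h^{\ell+r}\|\hat m\|_{\mathcal H},\qquad h^r|\mu|_h,\qquad h^r\|e\|_{(h)}.$$

By Lemma 2 and (B.2), each has expectation $O(h^{\ell+r})$ on $E_0$. By (A.6), the contribution of $\mu(\hat\omega)$ is $O(h^{\ell+r})$ for $r<d/2$, $O(n^{-1/2}\log n)$ for $r=d/2$, and $O(n^{-1/2})$ for $r>d/2$. Also $E|\mathbb P_nm-\theta|\le Ln^{-1/2}$. After truncation, the complement of $E_0$ contributes $O(n^{-2})$. ∎

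**B.2 Theorem 1(b).** The term in braces in (B.3) is now $o_p(n^{-1/2})$. Let $u=\hat\omega-1/\pi_0$, so that $\|u\|_\infty=o_p(1)$. On $E_0$,

$$\|(Q_s-Q_{2s})u\|_2\le\min(Cs^r,\|u\|_2).$$

Choose $a\in(0,1)$ with $r(1-a)>d/2$. By (A.5),

$$|\mu(u)|\le C\|u\|_2^a\sum_ss^{r(1-a)}|\mu|_s=o_p(n^{-1/2}).$$

Thus $\hat\theta_I=\mathbb P_n\eta+o_p(n^{-1/2})$, where $\eta_i=m(X_i)+\delta_i\varepsilon_i/\pi_0(X_i)$.

The variables $\eta_i-\theta$ are bounded martingale differences whose average conditional variance tends to $\sigma^2$ in probability. The martingale central limit theorem gives the limit law, and the martingale law of large numbers gives $\mathbb P_n(\eta-\theta)^2\to\sigma^2$. Finally, $\mathbb P_n(\hat\eta-\eta)^2\le C(\mathbb P_ne^2+\|u\|_\infty^2)=o_p(1)$ on $E_0$. Hence $n\hat V\to\sigma^2$. ∎

**B.3 Theorems 2 and 3(a), upper bounds.** Let $N_j$ be the size of $I_j$.

**Lemma 3.** *Let $r<d/2$, and suppose that $\max_jn/N_j$ is bounded by a fixed power of $\log n$. Then*

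$$E|\hat\theta_{BI}-\theta|\le\sum_{j=1}^JC^j(h_1\cdots h_j)^r(K_j/N_j)^{1/2}.$$

*Proof.* Put $\lambda_j=K_j/n$. Let $t_j$ be the smallest scale with $t_j^{2\ell}\ge\lambda_j$. Then $n^{-1/(2\ell)}\le t_j\le h$ and $t_J\asymp h$.

Starting from $\rho_1=1$, define $\nu_j(g)=\mathbb P_j\{\rho_j(1-\delta\hat\omega_j)g\}$, and let $\rho_{j+1}\in\mathcal H$ solve

$$\mathbb P_{j+1}(\rho_{j+1}g)+\lambda_j\langle\rho_{j+1},g\rangle_{\mathcal H}=\nu_j(g),\qquad g\in\mathcal H.\tag{B.4}$$

Each $\rho_j$ depends only on earlier blocks and on the unordered covariates of $I_j$. So Lemma 2 applies to it.

By (4),

$$\mathbb P_j\{\rho_j(\hat\eta-m)\}=\mathbb P_j(\rho_j\delta\hat\omega_j\varepsilon)+\nu_j(\hat m_{j+1}-m).$$

For $j<J$, (B.4) and the normal equations of (5) give

$$\nu_j(\hat m_{j+1}-m)=\mathbb P_{j+1}\{\rho_{j+1}(\hat\eta-m)\}-\lambda_j\langle\rho_{j+1},m\rangle_{\mathcal H}.$$

Combining these identities,

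$$\hat\theta_{BI}-\mathbb P_1m=\sum_{j\le J}\mathbb P_j(\rho_j\delta\hat\omega_j\varepsilon)-\sum_{j<J}\lambda_j\langle\rho_{j+1},m\rangle_{\mathcal H}+\nu_J(\hat m-m).\tag{B.5}$$

Taking $g=\rho_{j+1}$ in (B.4) and using (A.4), we find that on $E_{I_{j+1}}$,

$$\mathbb P_{j+1}\rho_{j+1}^2+\lambda_j\|\rho_{j+1}\|_{\mathcal H}^2\le C\|\nu_j\|_{-t_j}^2.\tag{B.6}$$

The event that (B.6) holds belongs to the $\sigma$-field $\mathcal G$ of block $j+1$. It may therefore be imposed before applying Lemma 2. Also,

$$\frac1{N_jt_j^d}\le\frac n{N_j}\,\frac{h^{2\ell-d}}{K_j}\le\frac1{K_j}\le h_j^{2r}.$$

Let $\alpha_j$ be the $L^2$ norm of $\|\nu_j\|_{-t_j}$ restricted to $E_{I_1}\cap\dots\cap E_{I_j}$, and put $\alpha_0=1$. By (A.7) and (B.6), $\alpha_j\le Ch_j^r\alpha_{j-1}$.

Now restrict to the intersection of $E_0$ and all the $E_{I_j}$. The expected absolute values of the terms in (B.5) are bounded as follows:

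- the $j$th noise term by $C\alpha_{j-1}h_j^r(K_j/N_j)^{1/2}$, using (A.6);
- the $j$th penalty term by $C\alpha_j(K_j/n)^{1/2}$, using (B.6);
- the last term by $C\alpha_J(K_J/n)^{1/2}$, using (B.2).

The error of $\mathbb P_1m$ and the contribution of the excluded event are $O(N_1^{-1/2})$. This is absorbed in the first summand. ∎

Put $K_0=K^{\tau^J}$. Since $K_j\asymp K^{\tau^{J-j}}$ and $r/d=(1-\beta)/2$,

$$h_j^r\asymp(K_{j-1}/K_j)^{1/2}K_j^{-(\tau-\beta)/2}.\tag{B.7}$$

For Theorem 2, take $J=B$ and $\tau=\beta$. The products in Lemma 3 telescope, and every summand is of order $(K_0/n)^{1/2}\asymp\epsilon_n(B)$.

For Theorem 3(a), choose $\tau>\beta$ so close to $\beta$ that

$$J=\lceil\log\log n/\log(1/\tau)\rceil\le(1-\zeta')B$$

for some fixed $\zeta'>0$. Let $I_j$ consist of $\lceil\zeta'2^{-j}B\rceil$ periods. This uses at most $J+\zeta'B\le B$ periods, and $N_j\ge\zeta'2^{-j-1}n$. Since $2^J$ is bounded by a power of $\log n$, Lemma 3 applies.

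Here $\log K_0$ lies between two positive constants, so $K_j\ge\exp(c\tau^{-j})$. By (B.7), the risk is at most

$$n^{-1/2}\sum_{j\ge1}C^j\exp\{-c(\tau-\beta)\tau^{-j}/2\}=O(n^{-1/2}).\qquad∎$$

### C. Proofs of the Lower Bounds

The bound $R_n(B)\ge cn^{-1/2}$ already holds with complete response. From now on $r<d/2$.

We use the method of two priors. Suppose two priors induce laws of the file at total variation distance $o(1)$, their means of $\theta$ differ by $\Gamma$, and their standard deviations of $\theta$ are $o(\Gamma)$. Then $R_n(B)\ge c\Gamma$, since a better estimator would distinguish them. Placing matching bumps in the regression function and the propensity score follows Robins et al. (2009). The additional step here is to choose the propensity bumps from the data, so that selection on the errors imitates a change in $m$.

**C.1 A common construction.** Let $X$ be uniform and $Y\in\{-1,1\}$. Take $h_k$ and $K_k$ as above, with $J=B$ and $\tau=\beta$, and let $I_k$ be the $k$th period. Call the dyadic cubes of side $h_k$ the cubes of *level* $k$, and denote their collection by $\mathcal D_k$. Cubes at different levels are regarded as distinct even if they coincide as sets.

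For each cube $D$, let $\phi_D$ be a rescaled smooth bump with values in $[0,1]$. It is supported inside $D$ and equals one on the concentric cube of half the side.

Let $W$ be the set of points that lie in such an inner cube at every level. For each level and coordinate, this requires two specified consecutive binary digits to differ. Distinct requirements are independent, so $W$ has volume at least $2^{-dB}$. It is a union of dyadic cubes of side $h/4$. Let $\chi$ be the sum of the corresponding bumps on these small cubes. Then $\int\chi\ge C^{-B}$.

We take $m=\chi z$, where $z$ is constant on each cube of level $B$. Thus $\|m\|_{\mathcal H}\le Ch^{-\ell}\|z\|_\infty$. In both constructions below, $\|z\|_\infty$ is at most a small multiple of $h^\ell$. Hence [A2] holds and $|m|\le1/2$.

Each cube carries a bit $b_D\in\{0,1\}$. With $\gamma_k=c_0h_k^r$, put

$$p_k=1-\frac{\gamma_k}{1+\gamma_k}\sum_{D\in\mathcal D_k}b_D\phi_D .$$

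Then $1/p_k=1+\gamma_kb_D$ on $D\cap W$ for $D\in\mathcal D_k$.

The seed gives each unit an independent hidden label. The label is $0$ with probability $1/2$, and each of $1,\dots,B$ with probability $1/(2B)$. Period $k$ runs in three steps.

1. The units with nonzero labels are approached, and each responds with probability $1/2$.
2. The bits of level $k$ are drawn independently given the past, with probabilities $q_D(0),q_D(1)$ specified below.
3. The units with label $0$ are approached, and each responds with probability $p_k(X_i)-1/2$.

The labels are independent of the complete data, so reordering by label leaves the sample independent and identically distributed. Thus this is a mechanism of the form (1). It satisfies [A3] when $c_0$ is small.

Condition on the covariates in the released file. We may assume that each cube of level $k$ contains at most $2n/K_k$ units, since this event has probability tending to one.

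For fixed $z$ and $b$, let $\mathcal P$ be the product over units of the probabilities of the label, the response indicator and, for respondents, the outcome. Given the regression function and the mechanism, the probability of the file is

$$\sum_b\sum_{\text{labels}}\mathcal P\prod_Dq_D(b_D).\tag{C.1}$$

For $D\in\mathcal D_k$ and complex numbers $a,a'$, define

$$\mathcal L_D(a,a')=\prod_i\Big\{1+\frac{Y_i\vartheta_i}{1+Y_im(X_i)}\Big\},\qquad\vartheta_i=\begin{cases}2B\chi(X_i)p_j(X_i)\,a,&i\in I_j,\ j<k,\\2B\chi(X_i)\,a',&i\in I_k.\end{cases}$$

The product runs over the respondents in $D$ with label $k$ from periods $1,\dots,k$. For each fixed $m$, this statistic is available when $b_D$ is drawn.

For functions $g=(g_1,\dots,g_B)$, put

$$F(g;b)=\prod_j\prod_{i\in I_j}\Big\{\frac{p_j(X_i)}2\cdot\frac{1+Y_i\chi(X_i)g_j(X_i)}2\Big\}^{\delta_i}\Big\{1-\frac{p_j(X_i)}2\Big\}^{1-\delta_i}.$$

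This is formally the likelihood under independent response within each period, with regression function $\chi g_j$ in period $j$.

**Lemma 4.** *For any numbers $(a_D,a_D')$,*

$$\sum_{\mathrm{labels}}\mathcal P\prod_D\mathcal L_D(a_D,a'_D)=F(g;b),$$

*where*

$$g_j=z+\sum_{D\in\mathcal D_j}(1+\gamma_jb_D)a_D'\mathbb I_D+\sum_{k>j}\sum_{D\in\mathcal D_k}a_D\mathbb I_D.$$

*Proof.* The sum factorizes over units. A nonrespondent in period $j$ contributes $1-p_j/2$. A respondent contributes

$$\frac{p_j(1+Ym)}4+\sum_{k\ge j}\frac1{2B}\,\frac{Y\vartheta^{(k)}}4,$$

where $\vartheta^{(k)}$ is its value of $\vartheta$ when its label is $k$. Since $1/p_j=1+\gamma_jb_D$ wherever $\chi\neq0$ in $D\in\mathcal D_j$, this equals $p_j(1+Y\chi g_j)/4$. ∎

**C.2 Theorem 1(c) and the lower bound in Theorem 1(a).** Let $B=1$, $\gamma=\gamma_1$ and $A=c_1(K/n)^{1/2}$, with $c_1$ small. Both priors are independent across cubes, and (C.1) factorizes, so we consider one cube.

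Write $\xi$ for the value of $z$ on this cube, and $F_b(\xi)$ for its factor in $F$. This factor is a polynomial in $\xi$. By Lemma 4, inserting $\mathcal L(a')=\mathcal L_D(0,a')$ changes $F_b(\xi)$ into $F_b\{\xi+(1+\gamma b)a'\}$.

For real $t$, with $\mathrm i=\sqrt{-1}$,

$$|\mathcal L(\mathrm iAt)|^2\le(1+16A^2t^2)^{2n/K}\le e^{t^2}.$$

Let $G(w)=e^{w^2}/w$. For $u,v\in\{-1,1\}$, put

$$\xi_{uv}=A\{u+(1+\gamma)v\},\qquad T_{uv}=\frac{uv}{2\pi}\int_{\mathbb R}G(u+v-1+\mathrm it)\,\mathcal L(\mathrm iAt)\,dt,$$

where $\mathcal L$ is computed with $\xi=\xi_{uv}$. The statistic $T_{uv}$ is real by conjugate symmetry, and $|T_{uv}|\le e^9$.

Insert $T_{uv}$ and sum over $u$ and $v$. When $b=0$, the result is

$$\sum_vv\sum_u\frac u{2\pi}\int G(u+\mathrm it+v-1)\,F_0[A\{u+\mathrm it+(1+\gamma)v\}]\,dt=F_0\{(1+\gamma)A\}.$$

Indeed, the inner sum is a contour integral around the strip $|\operatorname{Re}w|<1$, and the integrand decays at both ends. Its only pole is $w=1-v$, which lies in the strip exactly when $v=1$. When $b=1$, the same argument with $u$ and $v$ interchanged gives $F_1(A)$.

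Let $\kappa=e^{-9}/2$. Each prior puts mass $1/(4+\kappa)$ on each point $\xi_{uv}$, and mass $\kappa/(4+\kappa)$ on a fifth point.

| | Rule at $\xi_{uv}$ | Fifth point |
|---|---|---|
| Prior I | $q(0)=1/2$ | $\xi=(1+\gamma)A$, $b=0$ |
| Prior II | $q(0)=1/2+\kappa T_{uv}$ | $\xi=A$, $b=1$ |

The probabilities are clipped to $[0,1]$, which has no effect on our covariate event. By the two residue identities, both priors give the cube the factor

$$\frac1{4+\kappa}\Big[\sum_{u,v}\frac{F_0(\xi_{uv})+F_1(\xi_{uv})}2+\kappa F_0\{(1+\gamma)A\}\Big].$$

So the two conditional laws of the file are identical.

Under Prior I the bits can be fixed in advance, and the file then has the law of independent response with propensity score $p_1/2$. Under Prior II, $\|\pi_i-1/2\|_\infty\le\gamma$. The prior means of $\theta=\int\chi z$ differ by

$$\frac{\kappa\gamma A}{4+\kappa}\int\chi\asymp h^{\ell+r}.$$

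The prior variances are at most $CA^2/K\le C/n$. Since $r<d/2$, we have $n^{-1/2}=o(h^{\ell+r})$, and both claims follow. ∎

**C.3 Lower bounds in Theorems 2 and 3(b).** Assume $B\le(1-\zeta)B_n^*$, which covers fixed $B$ for large $n$. We first construct a rule that hides a shift $\Delta$ from the current period.

Let $0<\gamma\le1$ and $|\Delta|\le\gamma A/48$. Let $\xi$ and $u$ be independent and uniform on $[-A,A]$. Let

$$\varphi(x)=(2/A)(1-2|x|/A)_+$$

be the triangular density on $[-A/2,A/2]$. With $\Lambda(u,w)=\mathcal L_D(u-\xi,w-\xi)$, define $q(1)=1/2+T$ and $q(0)=1/2-T$, where

$$\begin{aligned}T=A\,E_u\Big[&\varphi\Big(\xi-\frac\Delta\gamma\Big)\Lambda\Big(u,\frac{u-\Delta+\gamma\xi}{1+\gamma}\Big)-\varphi(\xi)\Lambda\Big(u,\frac{u+\gamma\xi}{1+\gamma}\Big)\\&+\varphi(\xi)\Lambda(u,u)-\varphi\Big(\xi+\frac{1+\gamma}\gamma\Delta\Big)\Lambda(u,u-\Delta)\Big].\end{aligned}\tag{C.2}$$

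Since $1=\mathcal L_D(0,0)$, this expresses $q(b)$ as $\int\mathcal L_D(a,a')\,dM_b^{\xi,\Delta}$. Here $M_b^{\xi,\Delta}$ is a finite signed measure on $[-3A,3A]^2$ that does not depend on the data or on earlier bits.

**Lemma 5.** *For any polynomials $F_0,F_1$ in two variables,*

$$E_\xi\sum_b\int F_b\{\xi+a,\ \xi+(1+\gamma b)a'\}\,dM_b^{\xi,\Delta}=\frac12\sum_bE_uF_b(u,u-\Delta).$$

*Proof.* On the left side, $\Lambda(u,w)$ is replaced by $F_0(u,w)$ when $b=0$, and by $F_1\{u,(1+\gamma)w-\gamma\xi\}$ when $b=1$. All the shifted triangular densities are supported in $[-A,A]$, so $AE_\xi$ acts on (C.2) as $\frac12\int_{\mathbb R}d\xi$.

For $b=1$, the last two terms of (C.2) cancel after a translation of $\xi$. The first two give $\frac12E_u\{F_1(u,u-\Delta)-F_1(u,u)\}$.

For $b=0$, the first two terms cancel after a translation. The last two, with the sign of $-T$, give $\frac12E_u\{F_0(u,u-\Delta)-F_0(u,u)\}$.

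In each case the constant $1/2$ in $q(b)$ adds $\frac12E_uF_b(u,u)$. ∎

*The priors.* Put

$$A_B=\frac{c_1}B\Big(\frac K{n\log n}\Big)^{1/2},\qquad A_{k-1}=\frac{\gamma_kA_k}{96}.$$

For small $c_0$, (B.7) gives

$$A_k\le\frac{c_1}B\Big(\frac{K_k}{n\log n}\Big)^{1/2},\qquad A_0\ge C^{-B}\Big(\frac{K_0}{n\log n}\Big)^{1/2}.\tag{C.3}$$

The two priors have $z_0=0$ and $z_0=A_0$, respectively. Under both, set

$$z_k=z_{k-1}+\sum_{D\in\mathcal D_k}\xi_D\mathbb I_D,\qquad z=z_B,$$

where the $\xi_D$ are independent and uniform on $[-A_k,A_k]$.

For $D\in\mathcal D_k$, let $\Delta_D$ be the value of $z_{k-1}$ on $D$. Then $|\Delta_D|\le2A_{k-1}=\gamma_kA_k/48$. Define $q_D$ by (C.2) with parameters $(\gamma_k,A_k,\xi_D,\Delta_D)$. The actual mechanism uses $\bar q_D$, obtained by clipping $q_D$ to $[0,1]$.

*Without clipping, the two laws agree.* Insert the signed representations of the $q_D$ into (C.1). By Lemma 4, the result is a signed mixture of the $F(g;b)$, with

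$$g_j=z_{j-1}+\sum_{D\in\mathcal D_j}\{\xi_D+(1+\gamma_jb_D)a'_D\}\mathbb I_D+\sum_{k>j}\sum_{D\in\mathcal D_k}(\xi_D+a_D)\mathbb I_D.$$

Integrate the variables of level $B$ by Lemma 5, one cube at a time. The bits become fair coins. In each $g_j$ with $j<B$, the quantity $\xi_D+a_D$ becomes an independent uniform variable $u_D$. In the last period,

$$g_B=z_{B-1}+\sum_{D\in\mathcal D_B}(u_D-\Delta_D)\mathbb I_D=\sum_{D\in\mathcal D_B}u_D\mathbb I_D.$$

Now neither $g_B$ nor the mixing law at level $B$ depends on $z_{B-1}$. The variables of level $B-1$ therefore enter only in the form required by Lemma 5, and we can repeat the argument. After all levels are integrated, the result is an average of $F(g;b)$ over fair bits and independent uniform variables, with

$$g_j=\sum_{k\ge j}\sum_{D\in\mathcal D_k}u_D\mathbb I_D.$$

It does not depend on $z_0$.

*Clipping is negligible.* The density $\varphi$ is bounded by $2/A$ and has Lipschitz constant $4/A^2$. If every $\Lambda$ in (C.2) were one, we would have $|T|\le12|\Delta|/(\gamma A)\le1/4$. Consequently,

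$$e_D:=|q_D(1)-\bar q_D(1)|\le2\sum E_u(|\Lambda-1|-1/32)_+,$$

where the sum is over the four terms of (C.2).

Fix $z$, the labels and the earlier bits. For $D\in\mathcal D_k$, each $\Lambda$ is a product $\prod_i(1+v_i)$ of at most $2n/K_k$ factors. The $v_i$ are independent and centered, with $|v_i|\le12BA_k$. By (C.3), the squares of these bounds sum to at most $288c_1^2/\log n$. Hence $E\Lambda^2\le2$ and $\log\Lambda=\sum_iv_i+o(1)$.

For small $c_1$, Hoeffding's inequality gives $P(|\Lambda-1|>1/32)\le2n^{-6}$. By Cauchy–Schwarz, $Ee_D\le Cn^{-3}$, uniformly in the fixed quantities.

Next,

$$\Big|\prod_Dq_D(b_D)-\prod_D\bar q_D(b_D)\Big|\le\prod_D\{\bar q_D(b_D)+e_D\}-\prod_D\bar q_D(b_D).$$

Sum this inequality against $\mathcal P$. First sum out the data with label $0$. Then, for $k=B,\dots,1$, sum out the bits of level $k$ and the data with label $k$. Different cubes use disjoint sets of units, so each cube contributes a factor of at most $1+Cn^{-3}$ to the first product. The second product sums to one. Thus clipping changes (C.1) in total variation by at most

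$$(1+Cn^{-3})^{BK}-1=o(1).$$

*Conclusion.* The two laws of the file are at distance $o(1)$. By (C.3), the prior variances of $\theta$ are at most $\sum_{k\ge1}A_k^2/K_k\le1/n$. The prior means differ by

$$\Gamma=A_0\int\chi\ge C^{-B}\Big(\frac{K^{\beta^B}}{n\log n}\Big)^{1/2}.$$

Since $B\le(1-\zeta)B_n^*$, we have $\beta^B\ge(\log n)^{\zeta-1}$, and $C^B$ is bounded by a power of $\log n$. Hence $\sqrt n\,\Gamma\ge\exp\{c(\log n)^\zeta\}\to\infty$, and $R_n(B)\ge c\Gamma$. This proves Theorem 3(b). For fixed $B$, it is the lower bound in Theorem 2. ∎
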